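\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vm}{v_{\max}}

\begin{document}

\begin{frontmatter}
\title{Local Energy Bounds for Cruise-Controlled Lane-Free Traffic\\ with Finitely or Infinitely Many Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Newtonian and pseudo-relativistic cruise controllers of Karafyllis, Theodosis and Papageorgiou on a straight lane-free road. The known bounds on safety margins and inputs depend on the total initial energy, which grows with the number $n$ of vehicles. We replace this energy by a local quantity, assuming only that the vehicle data come from a fixed finite list. If the initial energy of each vehicle is at most $E$, then its energy at time $t$ is at most $C(E)\min\{n,1+t\}$. Margins and inputs therefore admit bounds independent of $n$ on every finite horizon, and the closed loop is well-posed for such initial states even when $n=\infty$. Speed errors, orientations and inputs tend to zero for all vehicles if the total energy is finite, and in a space-time density sense otherwise. Finally, for a class of inviscid pseudo-relativistic controllers, with a small gain and a boundary potential that has an off-centre stationary point, we prove that the order $\min\{n,1+t\}$ is attained and that a vehicle in infinite traffic may fail to converge.
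\end{abstract}

\begin{keyword}
Cruise Controllers \sep Lane-Free Roads \sep Local Energy Estimates \sep Infinite Particle Systems
\end{keyword}
\end{frontmatter}

\section{Introduction}

A decentralized cruise controller uses information from nearby vehicles only, so the same feedback law can serve a traffic stream of any length. Its guarantees should be equally local: the safety of a vehicle during a trip should not depend on how many vehicles are driving far away. This matters in particular for lane-free traffic \cite{concept}, where vehicles push one another forwards and sideways as well as backwards.

Building on \cite{twoD}, Karafyllis, Theodosis and Papageorgiou \cite{KTP} designed two families of controllers for this setting, the Newtonian Cruise Controller (NCC) and the Pseudo-Relativistic Cruise Controller (PRCC). For finitely many vehicles they proved collision avoidance, convergence of speeds, orientations and inputs, and input bounds of the form $Q(H(w_0))$, where $H(w_0)$ is the total initial energy. The design was later adapted to ring-roads \cite{ring} and to roads of variable width \cite{fc}, and the survey \cite{survey} states the input bounds in the same form. Since $H(w_0)$ is typically proportional to the number $n$ of vehicles, these bounds deteriorate as $n$ grows, even on a short horizon. For single-lane traffic more is known: there are $KL$ estimates \cite{bidir} and string stability results for controllers designed for that purpose \cite{BJ,MRS,TSB,TBB}. These works use the fixed ordering of a platoon, which lane-free traffic does not have.

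Estimates that are uniform in the number of particles are classical in statistical mechanics \cite{Lanford,DF}. Dobrushin and Fritz \cite{DF} treat particles on a line with a hard core and a singularity of inverse-power type. The closest work is that of Butt\`a and Marchioro \cite{BM}, on infinitely many individuals in a tube with velocity alignment and repulsion. Their local energy bound grows exponentially in time and uses an inequality of the form $d\,|V'(d)|\le C(1+V(d))$. No potential $V$ that blows up at a positive safety distance satisfies this inequality, and \cite{KTP} places no restriction on the rate of blow-up.

In this paper we strengthen Theorems 1 and 2 of \cite{KTP} for the same controllers. To compare different values of $n$, we take the vehicle data from a fixed finite list. We prove that the energy in the inner part of a road segment is controlled by the initial energy of that segment alone (Theorem 1). When the initial energy per vehicle is bounded, this gives well-posedness for all $n\le\infty$ and a bound of order $\min\{n,1+t\}$ for the energy of each vehicle (Theorem 2). It also gives convergence in density, uniformly in $n$ (Theorem 3). These results are stated in Section 3. In Section 4 we exhibit a class of PRCCs for which the order $\min\{n,1+t\}$ is attained (Theorem 4). Hence the hypotheses of \cite{KTP} do not allow a bound that is uniform in both $n$ and $t$. Section 5 contains the proofs.

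The route from a local energy bound to an infinite dynamics follows \cite{DF,BM}. The use of a local energy balance to obtain convergence in an averaged sense is in the spirit of \cite{GS}. The new ingredients are the construction behind Theorem 4 and the proof of the local bound. For the latter, we cut the traffic only where no two vehicles are close. The speed limit keeps such a cut harmless for a fixed time, and every place that is unsuitable for a cut holds a fixed amount of energy, which can be discarded.

\textbf{Notation.} We write $\R_+=[0,+\infty)$ and $s^+=\max\{s,0\}$. A segment is a compact interval $J\subset\R$, and $|J|$ is its length. For $J=[x',x'']$ and $\varrho\in\R$ we set $J^{\varrho}=[x'-\varrho,x''+\varrho]$, which may be empty if $\varrho<0$. By $\|\nabla F\|$ we mean the sum of the absolute values of all first partial derivatives of $F$.

\section{Description of the Model}

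The vehicles are indexed by $i=1,\dots,n$, or by all positive integers if $n=\infty$. They move on a road of width $2a$ according to the bicycle kinematic model, written as in \cite{KTP}:
\begin{equation}\label{model}
\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i .
\end{equation}
Here $(x_i,y_i)$ is the position, $\theta_i$ the orientation, $v_i$ the speed, and $u_i,F_i$ are the inputs. We fix a speed limit $\vm$, a set-point $v^*\in(0,\vm)$ and an angle $\varphi\in(0,\pi/2)$ with $\cos\varphi>v^*/\vm$. Given weights $p_{i,j}=p_{j,i}\ge1$ and safety distances $L_{i,j}=L_{j,i}>0$, put
\[
d_{i,j}=\sqrt{(x_i-x_j)^2+p_{i,j}(y_i-y_j)^2},\qquad \xi_i=v_i\cos\theta_i-v^*,\qquad \eta_i=v_i\sin\theta_i .
\]
The state space $\Omega$ consists of all families $w=(w_i)$, $w_i=(x_i,y_i,\theta_i,v_i)$, such that
\[
|y_i|<a,\qquad |\theta_i|<\varphi,\qquad 0<v_i<\vm,\qquad d_{i,j}>L_{i,j}\quad (j\ne i).
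\]
A solution is a curve in $\Omega$ whose components are $C^1$ and satisfy \eqref{model}. No uniformity in $i$ is part of this definition.

\section{Local Estimates for the Two Families of Controllers}

\subsection{Preliminaries}

The following hypotheses are those of \cite{KTP}. There is an interaction distance $\lambda$ larger than every $L_{i,j}$. The functions $V_{i,j}=V_{j,i}\in C^2$ and $\kappa_{i,j}=\kappa_{j,i}\in C^1$ map $(L_{i,j},+\infty)$ to $\R_+$ and vanish on $[\lambda,+\infty)$, and $V_{i,j}(d)\to+\infty$ as $d\to L_{i,j}$. The functions $U_i:(-a,a)\to\R_+$ are $C^2$, vanish at $0$ and tend to $+\infty$ at $\pm a$. The functions $g_1,g_2\in C^1(\R)$ have positive derivatives, and $A>0$, $b>1-v^*/\vm$ are constants. A controller is called inviscid if all $\kappa_{i,j}$ vanish.

\medskip
\noindent\textbf{Standing assumption:} \emph{The data $L_{i,j},p_{i,j},V_{i,j},\kappa_{i,j},U_i$ are taken from a fixed finite list.}
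\medskip

Every single system in \cite{KTP} has this property. Constants below may depend on the list and on the other fixed parameters and functions of the road and the controller, but never on $n$ or $i$. The Euclidean distance between two vehicles exceeds $\min L_{i,j}/\max\sqrt{p_{i,j}}$, so there is a constant $\nu$ such that
\begin{equation}\label{pack}
\#\{i:x_i\in J\}\le\nu(1+|J|)\quad\text{for all $w\in\Omega$ and all segments $J$.}
\end{equation}
The action of vehicle $j$ on vehicle $i$ has the components
\begin{align*}
X_{i,j}&=-V_{i,j}'(d_{i,j})\frac{x_i-x_j}{d_{i,j}}+\kappa_{i,j}(d_{i,j})\big(g_1(v^*+\xi_j)-g_1(v^*+\xi_i)\big),\\
Y_{i,j}&=-p_{i,j}V_{i,j}'(d_{i,j})\frac{y_i-y_j}{d_{i,j}}+\kappa_{i,j}(d_{i,j})\big(g_2(\eta_j)-g_2(\eta_i)\big).
\end{align*}
By \eqref{pack}, the sums $X_i=\sum_{j\ne i}X_{i,j}$ and $Y_i=\sum_{j\ne i}Y_{i,j}$ have boundedly many non-zero terms. We also set
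\[
W(\theta)=\frac{A}{\cos\theta-\cos\varphi}-\frac{A}{1-\cos\varphi}.
\]

\subsection{The Newtonian Controller}

Let $\mu_1,\mu_2>0$ and let $r\in C^1(\R)$ satisfy $r(s)\ge s^+$. The NCC of \cite{KTP} is
\begin{equation}\label{ncc}
\begin{aligned}
F_i&=\frac{X_i-k_i\xi_i}{\cos\theta_i},\qquad
k_i=\mu_2-\frac{X_i}{v^*}+\frac{\vm\cos\theta_i}{v^*(\vm\cos\theta_i-v^*)}\,r(X_i),\\
u_i&=\frac{v_i\big(Y_i-\mu_1\eta_i-U_i'(y_i)-bF_i\sin\theta_i\big)}{A(\cos\theta_i-\cos\varphi)^{-2}+v_i\big(v^*+(b-1)v_i\cos\theta_i\big)} .
\end{aligned}
\end{equation}
For this controller, the kinetic energy and the dissipation of vehicle $i$ are
\[
K_i=\tfrac12(\xi_i^2+b\eta_i^2)+W(\theta_i),\qquad D_i=\mu_2\xi_i^2+\mu_1\eta_i^2 .
\]

\subsection{The Pseudo-Relativistic Controller}

Let $f_1,f_2\in C^1(\R)$ satisfy $sf_1(s)>0$ and $sf_2(s)>0$ for $s\ne0$. The PRCC of \cite{KTP} is
\begin{equation}\label{prcc}
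F_i=\frac{X_i-f_1(\xi_i)}{q(v_i,\theta_i)},\qquad
u_i=\frac{v_i}{\beta(v_i,\theta_i)}\big(Y_i-f_2(\eta_i)-U_i'(y_i)-\alpha(v_i,\theta_i)F_i\big),
\end{equation}
where
\begin{gather*}
q(v,\theta)=\frac{\vm v\cos\theta+v^*\vm-2v^*v}{2(\vm-v)^2v^2},\qquad
\alpha(v,\theta)=\frac{b\vm\sin\theta}{2(\vm-v)^2v},\\
\beta(v,\theta)=\frac{A}{(\cos\theta-\cos\varphi)^2}+\frac{v^*+(b-1)v\cos\theta}{\vm-v}.
\end{gather*}
The functions $q$ and $\beta$ are positive. For this controller we put
\[
K_i=\frac{\xi_i^2+b\eta_i^2}{2(\vm-v_i)v_i}+W(\theta_i),\qquad D_i=\xi_if_1(\xi_i)+\eta_if_2(\eta_i).
\]

\subsection{Local Energies}

For either controller, the energy of vehicle $i$ and the energy of a set $S$ of vehicles are
\[
h_i=K_i+U_i(y_i)+\sum_{j\ne i}V_{i,j}(d_{i,j}),\qquad
H_S=\sum_{i\in S}\big(K_i+U_i(y_i)\big)+\sum_{i,j\in S,\ i<j}V_{i,j}(d_{i,j}).
\]
The energy $H\in[0,+\infty]$ of the set of all vehicles is the Lyapunov function of \cite{KTP}. For an interval $J$ and $S=\{i:x_i\in J\}$, we write $H[J]=H_S$ and $D[J]=\sum_{i\in S}D_i$. Along a solution these quantities are regarded as functions of time. The \emph{safety margin} of vehicle $i$ is
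\[
m_i=\min\Big\{\inf_{j\ne i}(d_{i,j}-L_{i,j}),\ a-|y_i|,\ \varphi-|\theta_i|\Big\}.
\]
For the PRCC we include $v_i$ and $\vm-v_i$ in this minimum. The next two lemmas are local versions of computations in \cite{KTP}.

\medskip
\noindent\textbf{Lemma 1:} \emph{There are a non-increasing function $\delta:\R_+\to(0,+\infty)$ and a non-decreasing function $Q:\R_+\to\R_+$ such that, on $\Omega$,
\[
m_i\ge\delta(h_i),\qquad |F_i|+|u_i|+\|\nabla F_i\|+\|\nabla u_i\|\le Q(h_i).
\]
Conversely, a positive lower bound on $m_i$ gives an upper bound on $h_i$. For the NCC we also have $k_i\ge\mu_2$ and}
\begin{equation}\label{speed}
-Q(h_i)v_i\le F_i\le Q(h_i)(\vm-v_i).
\end{equation}

\noindent\textbf{Lemma 2:} \emph{For every finite set $S$ of vehicles, every closed-loop solution satisfies
\begin{equation}\label{balance}
\dot H_S\le-\sum_{i\in S}D_i+\sum_{i\in S}\sum_{j\notin S}(\xi_iX_{i,j}+\eta_iY_{i,j}),
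\end{equation}
with equality for the inviscid PRCC.}

\subsection{Main Results}

Define the error $e_i=|v_i-v^*|+|\theta_i|+|F_i|+|u_i|$. Theorems 1 and 2 of \cite{KTP} state that, for $n<\infty$ and $w_0\in\Omega$, there is a unique solution for $t\ge0$, that $e_i(t)\to0$, and that the inputs are bounded by a function of $H(w_0)$. The three theorems below hold for the NCC and for the PRCC, viscous or inviscid, and for every $n\le\infty$.

\medskip
\noindent\textbf{Theorem 1 (Local energy estimate):} \emph{For every $M>0$ there is $c>0$ with the following property. For every closed-loop solution defined on $[0,t]$ and every segment $J$,}
\begin{equation}\label{local}
H[J^{-\varrho}](t)+\int_0^tD[J^{-\varrho}](s)\,ds\le H[J](0)+ct,\qquad
\text{where}\quad \varrho=9\lambda+\frac{2\lambda}{M}H[J](0)+ct .
\end{equation}

\noindent\textbf{Theorem 2 (Well-posedness, margins and inputs):}

\emph{(a) If $w_0\in\Omega$ satisfies $\liminf_{R\to+\infty}R^{-1}H\big[[-R,R]\big]<+\infty$, then there is a closed-loop solution with $w(0)=w_0$ that is defined for all $t\ge0$.}

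\emph{(b) For every $E>0$ there is $C>0$, independent of $n$, with the following property. If $w_0\in\Omega$ and
\begin{equation}\label{data}
h_i(w_0)\le E\quad\text{for all } i,
\end{equation}
then the solution exists for all $t\ge0$ and is unique. For all $t\ge0$, all segments $J$ and all $i$, it satisfies}
\begin{gather}
H[J](t)+\int_0^tD[J](s)\,ds\le C(1+|J|+t),\label{window}\\
h_i(t)\le\bar h(t):=\min\{H(w_0),\,C(1+t)\},\label{single}\\
m_i(t)\ge\delta(\bar h(t)),\qquad |F_i(t)|+|u_i(t)|\le Q(\bar h(t)).\label{inputs}
\end{gather}

Let $N_\varepsilon(J,t)$ be the number of vehicles with $x_i(t)\in J$ and $e_i(t)\ge\varepsilon$.

\medskip
\noindent\textbf{Theorem 3 (Convergence):} \emph{Assume \eqref{data} and let $\varepsilon>0$.}

\emph{(a) If $H(w_0)<+\infty$, then $\sup_ie_i(t)\to0$ as $t\to+\infty$.}

\emph{(b) There is $T_*=T_*(E,\varepsilon)$, independent of $n$ and $w_0$, such that
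\[
\frac1{T|J|}\int_0^TN_\varepsilon(J,t)\,dt\le\varepsilon\qquad\text{whenever } |J|\ge T\ge T_* .
\]}

\emph{(c) The lower density $\liminf_{R\to+\infty}N_\varepsilon([-R,R],t)/(2R)$ tends to zero as $t\to+\infty$.}

\medskip
For statistically homogeneous traffic, the growth in time disappears on average.

\medskip
\noindent\textbf{Corollary 1:} \emph{Let $n=\infty$ and let the vehicles be identical. Suppose that $w_0$ is random, that \eqref{data} holds almost surely, and that the law of the unordered set of initial vehicle states is invariant under translations along the road. Then, for every segment $J$ and every $\varepsilon>0$,}
\[
\sup_{t\ge0}\ \mathbb{E}\sum_{x_i(t)\in J}h_i(t)\le2C|J|,\qquad \lim_{t\to+\infty}\mathbb{E}\,N_\varepsilon(J,t)=0 .
\]

\noindent\textbf{Remarks:}
\begin{enumerate}
\item For $n<\infty$, every $w_0\in\Omega$ satisfies \eqref{data} for some $E$, and $H(w_0)\le nE$. Thus Theorems 2(b) and 3(a) contain Theorems 1 and 2 of \cite{KTP}.
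\item By Lemma 1, condition \eqref{data} holds for some $E$ exactly when the initial safety margins have a common positive lower bound. No smallness is required.
\item The proof of Theorem 1 uses the feedback law only for the vehicles that start in $J$. All other vehicles may have arbitrary energies and arbitrary inputs, as long as the state remains in $\Omega$.
\end{enumerate}

\section{Optimality of the Estimates}

Every vehicle is damped, so one might expect \eqref{single} to hold without the factor $1+t$, and every vehicle to converge when $n=\infty$. Both expectations fail, already for identical vehicles, linear damping and purely repulsive potentials. Consider the inviscid PRCC with
\begin{equation}\label{ex1}
p_{i,j}=1,\quad L_{i,j}=L,\quad V_{i,j}(d)=V(d)=q_1\frac{((\lambda-d)^+)^3}{d-L},\quad f_1(s)=\mu s,\quad f_2(s)=s,
\end{equation}
where $q_1,\mu>0$. This $V$ is the potential used in the simulations of \cite{KTP}. Let $U_i=U$ be even, and assume that for some $\bar y\in(\lambda,a)$
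\begin{equation}\label{ex2}
U'>0\ \text{ on }[\lambda,\bar y),\qquad U'(\bar y)=0,\qquad \vm(1-\cos\varphi)\le\tfrac14\min\{v^*,\vm-v^*\}.
\end{equation}
These conditions allow $U$ to be strictly increasing on $[0,a)$.

\medskip
\noindent\textbf{Theorem 4 (Energy concentration under the PRCC):} \emph{Assume \eqref{ex1} and \eqref{ex2}. For every sufficiently small $\mu>0$ there are $E,c,\Theta_0>0$ such that the following statements hold.}

\emph{(a) Let $n\le\infty$ and $T<+\infty$ satisfy $\Theta:=\min\{n,T\}\ge\Theta_0$. Then there are an initial state of $n$ vehicles satisfying \eqref{data}, a time $t\le T$ and vehicles $i\ne j$ with
\[
h_i(t)\ge c\,\Theta,\qquad d_{i,j}(t)-L\le\frac1{c\,\Theta},\qquad |F_i(t)|\ge c\,\Theta^2 .
\]}

\emph{(b) For $n=\infty$ there is an initial state satisfying \eqref{data} for which one vehicle has $h_i(t)\ge ct$ for all $t\ge0$ and $v_i(t)\to\vm$.}

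\medskip
\noindent\textbf{Remarks:}
\begin{enumerate}
\item For \eqref{ex1}, the function $1/q$ is bounded, $(d-L)^{-1}\le\mathrm{const}\,(1+V)$ and $|V'|\le\mathrm{const}\,(1+V^2)$. Hence \eqref{single} gives, on $[0,T]$, bounds of order $\Theta$ for $h_i$, $\Theta^{-1}$ for $d_{i,j}-L$ and $\Theta^2$ for $|F_i|$. By part (a), all three orders are exact for this class.
\item By part (b), the finiteness of $H(w_0)$ cannot be omitted from Theorem 3(a).
\item The mechanism is that of a linear particle accelerator. Pairs of vehicles wait near $y=\pm\bar y$ and move inwards just after a fast vehicle has passed, so that each pair nudges it forwards.
\end{enumerate}

\section{Proofs}

\noindent\textbf{Proof of Lemma 1:} All terms of $h_i$ are non-negative, and one of them blows up whenever one of the quantities defining $m_i$ tends to zero. For the speeds under the PRCC, this holds because $\xi_i$ stays away from zero when $v_i$ is near $0$ or $\vm$, since $\vm\cos\varphi>v^*$. The list of data is finite, so $\delta$ exists. The converse follows from continuity and \eqref{pack}.

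The inputs $F_i,u_i$ are given by one of finitely many formulas. Their variables are $y_i,\theta_i,v_i$ and $x_j-x_i,y_j,\theta_j,v_j$ for the boundedly many $j$ with $|x_j-x_i|\le\lambda$. If $m_i$ is bounded below, these variables lie in a compact set on which the formulas are $C^1$. For the NCC this set includes $v_i=0$ and $v_i=\vm$, which is harmless: the denominator of $u_i$ in \eqref{ncc} is at least $A$, and $\vm\cos\theta_i-v^*\ge\vm\cos\varphi-v^*>0$. This gives $Q$, which for the NCC we also choose so that $k_i\le Q(h_i)$.

Finally, $r(s)\ge s^+$ implies
\[
k_i\ge\mu_2+\max\Big\{-\frac{X_i}{v^*},\ \frac{X_i}{\vm\cos\theta_i-v^*}\Big\}\ge\mu_2 .
\]
Hence $0\le X_i+k_iv^*\le k_i\vm\cos\theta_i$. Since $F_i=-k_iv_i+(X_i+k_iv^*)/\cos\theta_i$, we obtain \eqref{speed}. $\triangleleft$

\medskip
\noindent\textbf{Proof of Lemma 2:} For the PRCC, differentiation gives $\partial K_i/\partial v_i=\xi_iq+\eta_i\alpha$ and $\partial K_i/\partial\theta_i=\eta_i\beta/v_i$. For the NCC it gives
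\[
\dot K_i=\xi_iF_i\cos\theta_i+\eta_i\big(bF_i\sin\theta_i+\tilde\beta_iu_i/v_i\big),
\]
where $\tilde\beta_i$ is the denominator of $u_i$ in \eqref{ncc}. Inserting the feedback laws, and using $k_i\ge\mu_2$ for the NCC, we get
\begin{equation}\label{one}
\frac{d}{dt}\big(K_i+U_i(y_i)\big)\le-D_i+\xi_iX_i+\eta_iY_i,
\end{equation}
with equality for the PRCC. For a pair $i\ne j$ in $S$,
\begin{multline*}
\frac{d}{dt}V_{i,j}(d_{i,j})+\xi_iX_{i,j}+\eta_iY_{i,j}+\xi_jX_{j,i}+\eta_jY_{j,i}\\
=-\kappa_{i,j}(d_{i,j})\Big((\xi_i-\xi_j)\big(g_1(v^*+\xi_i)-g_1(v^*+\xi_j)\big)+(\eta_i-\eta_j)\big(g_2(\eta_i)-g_2(\eta_j)\big)\Big)\le0 .
\end{multline*}
Summation gives \eqref{balance}. $\triangleleft$

\medskip
\noindent\textbf{Proof of Theorem 1:} Choose $\zeta>0$ such that, for all pairs, $L_{i,j}+2\zeta<\lambda$ and $V_{i,j}\ge M$ on $(L_{i,j},L_{i,j}+2\zeta)$. Call a pair \emph{tight} if $d_{i,j}<L_{i,j}+2\zeta$. With $\bar p=\max p_{i,j}$ we have $|\dot d_{i,j}|\le2\sqrt{\bar p}\,\vm$. Put $\tau=\zeta/(2\sqrt{\bar p}\,\vm)$. During a time interval of length $\tau$, each $d_{i,j}$ changes by at most $\zeta$, and each $x_i$ increases by less than $\lambda$.

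Divide the road into the cells $\mathcal C_l=[(2l-1)\lambda,(2l+1)\lambda)$, $l\in\mathbb Z$. At a given time, a cell is \emph{tight} if it contains both members of a tight pair, and \emph{loose} otherwise. If $\mathcal C_l$ is loose, then no tight pair satisfies $x_i<2l\lambda\le x_j$, because $|x_i-x_j|<\lambda$ would place both members in $\mathcal C_l$.

\emph{Step 1: one time step.} Suppose that $l<l'$ and that $\mathcal C_l,\mathcal C_{l'}$ are loose at time $s$. Let
\[
S=\{i:2l\lambda\le x_i(s)<2l'\lambda\},
\]
and let $B$ be the union of the cells strictly between $\mathcal C_l$ and $\mathcal C_{l'}$. Let $t\in[s,s+\tau]$. Every vehicle that is in $B$ at time $t$ belongs to $S$, since it has advanced by less than $\lambda$.

A pair $i\in S$, $j\notin S$ is not tight at time $s$, so $d_{i,j}(t)\ge L_{i,j}+\zeta$. Its term in \eqref{balance} is therefore bounded by a constant that depends only on $M$. If this term is non-zero, then $|x_i(s)-x_j(s)|<2\lambda$, so at time $s$ both vehicles were within $2\lambda$ of one of the points $2l\lambda$, $2l'\lambda$. By \eqref{pack}, there are at most $2\nu^2(1+4\lambda)^2$ such pairs. Lemma 2 thus gives a constant $\Gamma=\Gamma(M)>0$ with
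\begin{equation}\label{step}
H[B](t)+\int_s^tD[B]\le H_S(s)+\Gamma(t-s),\qquad t\in[s,s+\tau].
\end{equation}

\emph{Step 2: iteration.} Let $B_0$ be the union of the cells contained in $J$. Given a block $B_k$ of consecutive cells, we inspect it at time $k\tau$.
\begin{itemize}
\item If it has at least two loose cells, let $\mathcal C_l$ and $\mathcal C_{l'}$ be the first and the last. Let $S_k$ and $B_{k+1}$ be the sets $S$ and $B$ of Step 1 with $s=k\tau$. Let $N_k$ be the number of cells of $B_k$ that precede $\mathcal C_l$ or follow $\mathcal C_{l'}$.
\item Otherwise, let $S_k$ and $B_{k+1}$ be empty, and let $N_k$ be the number of tight cells of $B_k$.
\end{itemize}
In both cases, $B_{k+1}$ arises from $B_k$ by deleting at most $N_k+2$ cells from its ends. Each of the $N_k$ counted cells contains a pair with $V_{i,j}\ge M$ and contains no member of $S_k$. Consequently,
\[
H_{S_k}(k\tau)+MN_k\le H[B_k](k\tau).
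\]
We combine this with \eqref{step}, which is trivial in the second case, and add over the steps. Since the blocks are nested, for $t\in[k\tau,(k+1)\tau]$ we obtain
\begin{equation}\label{tele}
H[B_{k+1}](t)+\int_0^tD[B_{k+1}]+M\sum_{j=0}^kN_j\le H[J](0)+\Gamma t .
\end{equation}
This inequality also bounds the number of deleted cells. The set $J\setminus B_{k+1}$ has length at most
\[
4\lambda+2\lambda\sum_{j=0}^k(N_j+2)\le8\lambda+\frac{2\lambda}{M}\big(H[J](0)+\Gamma t\big)+\frac{4\lambda t}{\tau}.
\]
With $c=\max\{\Gamma,\,2\lambda\Gamma/M+4\lambda/\tau\}$, this length is less than $\varrho$. Hence $J^{-\varrho}\subset B_{k+1}$, and \eqref{local} follows from \eqref{tele}. $\triangleleft$

\medskip
\noindent\textbf{Proof of Theorem 2:} \emph{Existence.} For $n<\infty$ we argue as in \cite{KTP}. Lemma 2 gives $h_i(t)\le H(t)\le H(w_0)$, so the margins have a positive lower bound. For the NCC, a bound $h_i\le s$ on $[0,t]$ and \eqref{speed} imply
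\begin{equation}\label{expo}
v_i(t)\ge v_i(0)e^{-Q(s)t},\qquad \vm-v_i(t)\ge(\vm-v_i(0))e^{-Q(s)t}.
\end{equation}
Thus the solution stays in a compact subset of $\Omega$ on bounded time intervals, and it is global.

For $n=\infty$, let $w^N$ be the solution of the system formed by the first $N$ vehicles. By assumption, there is $\bar E>0$ such that $w_0$ satisfies $H\big[[-R,R]\big]\le\bar ER$ for arbitrarily large $R$. The same inequality holds for every $w^N(0)$. Fix $i$ and $T$, and apply Theorem 1 with $J=[-R,R]$ and $M=4\lambda\bar E$. For $t\le T$ we have $\varrho\le9\lambda+R/2+cT$. We can therefore choose $R$, independently of $N$, so that $J^{-\varrho}$ contains $[x_i(0)-\lambda,\,x_i(0)+\vm T+\lambda]$. Then
\[
h_i(w^N(t))\le\bar ER+cT\qquad\text{for all }N\ge i,\ t\in[0,T].
\]
By Lemma 1, the functions $w^N_i$ are Lipschitz on $[0,T]$, uniformly in $N$. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence along which every component converges locally uniformly. The limit lies in $\Omega$ by Lemma 1 and \eqref{expo}. On $[0,T]$, the inputs of vehicle $i$ depend only on the finitely many vehicles with $|x_j(0)-x_i(0)|\le\lambda+\vm T$. Hence we can pass to the limit in the integral form of \eqref{model}. This proves (a). It also gives existence in (b), because \eqref{pack} and \eqref{data} imply $H[J](0)\le\nu E(1+|J|)$.

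\emph{Local bounds.} Consider any solution that satisfies \eqref{data} initially. Let $M=8\lambda\nu E$, and let $c$ be given by Theorem 1. For given $J$ and $t$, apply that theorem to $J^R$ with $R=18\lambda+(1+|J|)/2+2ct$. Since $H[J^R](0)\le\nu E(1+|J|+2R)$, we have
\[
\varrho\le9\lambda+\tfrac14(1+|J|+2R)+ct=R .
\]
The shortened segment therefore contains $J$, and \eqref{window} follows. Taking $J=[x_i(t)-\lambda,x_i(t)+\lambda]$ and enlarging $C$, we get $h_i(t)\le H[J](t)\le C(1+t)$.

\emph{Total energy.} We claim that
\begin{equation}\label{total}
H(t)+\int_0^t\sum_iD_i\le H(w_0).
\end{equation}
Only the case $n=\infty$, $H(w_0)<+\infty$ needs proof. Letting $J$ exhaust $\R$ in Theorem 1 shows that $H(t)<+\infty$. Hence, for each $t$, $\xi_i(t)$ and $\eta_i(t)$ tend to zero as $i\to\infty$. Apply Lemma 2 on $[0,T]$ to $S=\{i:|x_i(0)|\le R\}$. The last sum in \eqref{balance} involves only vehicles that start within $\lambda+\vm T$ of $\pm R$. Their number is bounded independently of $R$, and so are $X_{i,j}$ and $Y_{i,j}$, because $h_i\le C(1+T)$. This sum is thus bounded and tends to zero pointwise as $R\to+\infty$. Dominated convergence gives \eqref{total}. This completes the proof of \eqref{single}, and \eqref{inputs} follows from Lemma 1.

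\emph{Uniqueness.} Let $w,\tilde w$ be two solutions on $[0,T]$ with the same initial state satisfying \eqref{data}. Both satisfy \eqref{inputs}. Hence $\omega(t)=\sup_i|w_i(t)-\tilde w_i(t)|$ is finite and Lipschitz, with $\omega(0)=0$. There is $\omega_0>0$ such that, whenever $\omega(t)\le\omega_0$, all convex combinations of $w(t)$ and $\tilde w(t)$ lie in $\Omega$ and have margins at least $\delta(\bar h(T))/2$. By Lemma 1, $\|\nabla F_i\|$ and $\|\nabla u_i\|$ are bounded at these states, uniformly in $i$. The mean value theorem gives $\omega(t)\le\mathrm{const}\int_0^t\omega$ for as long as $\omega\le\omega_0$. By Gronwall's lemma, $\omega\equiv0$. $\triangleleft$

\medskip
In the proof of Theorem 3, the following lemma takes the place of Barbalat's lemma.

\medskip
\noindent\textbf{Lemma 3:} \emph{For all $s,\varepsilon>0$ there is $\gamma>0$ with the following property. If, along a global solution, $e_i(t)\ge\varepsilon$ and the segment $J=[x_i(t)-15\lambda,x_i(t)+15\lambda]$ satisfies $H[J](t)\le s$, then $\int_t^{t+1}D_i\ge\gamma$.}

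\medskip
\noindent\textbf{Proof:} Apply Theorem 1 from time $t$ with $M=s$, and let $\tau_0=\min\{1,\lambda/c,\lambda/\vm\}$. On $[t,t+\tau_0]$ we have $\varrho\le12\lambda$, so the energy within $3\lambda$ of the point $x_i(t)$ is at most $s+\lambda$. Vehicle $i$ stays within $\lambda$ of that point. Hence $h_j\le s+\lambda$ for $j=i$ and for all $j$ with $d_{i,j}\le\lambda$. By Lemma 1 and the chain rule, the first and second derivatives of $(v_i,\theta_i)$ on $[t,t+\tau_0]$ are bounded in terms of $s$.

If no $\gamma$ existed, the Arzel\`a--Ascoli theorem would give a $C^1$ limit $(v,\theta)$ of time shifts of such functions, with zero dissipation on $[0,\tau_0]$ and with
\[
|v(0)-v^*|+|\theta(0)|+|\dot v(0)|+|\dot\theta(0)|\ge\varepsilon .
\]
On $[0,\vm]\times[-\varphi,\varphi]$ the dissipation vanishes only at $(v^*,0)$. Thus $(v,\theta)\equiv(v^*,0)$, a contradiction. $\triangleleft$

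\medskip
\noindent\textbf{Proof of Theorem 3:} For (a), use Lemma 3 with $s=H(w_0)+1$. By \eqref{total}, its energy hypothesis always holds, and $\int_t^{t+1}\sum_iD_i<\gamma$ for all large $t$. For these $t$, every vehicle has $e_i(t)<\varepsilon$.

Now let $s>0$ be arbitrary. Add the energies of the segments $[x_i(t)-15\lambda,x_i(t)+15\lambda]$ over all $i$ with $x_i(t)\in J$. By \eqref{pack}, the result is at most $\nu(1+30\lambda)H[J^{15\lambda}](t)$. By \eqref{window}, at most $C'(1+|J|+t)/s$ of these vehicles violate the energy hypothesis of Lemma 3, where $C'$ depends only on $E$. The others stay in $J^{\vm}$ during $[t,t+1]$, so
\begin{equation}\label{count}
N_\varepsilon(J,t)\le\frac{C'}{s}(1+|J|+t)+\frac1\gamma\int_t^{t+1}D[J^{\vm}],\qquad\gamma=\gamma(s,\varepsilon).
\end{equation}
Integrate over $[0,T]$ and use \eqref{window} again. For $|J|\ge T\ge1$, the average in (b) is at most
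\[
\frac{3C'}{s}+\frac{C(4+2\vm)}{\gamma T}.
\]
Choosing first $s$ and then $T_*$ proves (b).

Let $\psi(t)$ denote the lower density in (c). Take times $t_1<\dots<t_N$ that are at least one unit apart. Add the inequalities \eqref{count} at these times, apply \eqref{window}, divide by $|J|$, and let $J=[-R,R]$ exhaust $\R$. This gives
\begin{equation}\label{sum}
\frac1N\sum_{k=1}^N\psi(t_k)\le\frac{C'}{s}+\frac{C}{\gamma N}.
\end{equation}
Since $N$ and the times are arbitrary, $\limsup_{t\to+\infty}\psi(t)\le C'/s$. Letting $s\to+\infty$ proves (c). $\triangleleft$

\medskip
\noindent\textbf{Proof of Corollary 1:} By uniqueness, the whole sequence $w^N$ converges, so the solution depends measurably on $w_0$. Uniqueness also shows that the law of the set of vehicle states is translation invariant at every time. Both expectations in the statement are therefore proportional to $|J|$. The first claim follows from
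\[
\sum_{x_i(t)\in J}h_i(t)\le2H[J^\lambda](t)
\]
and \eqref{window}, after dividing by $|J|$ and letting $|J|\to+\infty$. Taking expectations in \eqref{count} shows that \eqref{sum} holds for $\psi(t)=\mathbb E\,N_\varepsilon([0,1],t)$, which gives the second claim. $\triangleleft$

\medskip
\noindent\textbf{Proof of Theorem 4:} We use the moving coordinate $z_i=x_i-v^*t$, so that $\dot z_i=\xi_i$, and the momentum
\[
P_i=\int_{v^*}^{v_i}q(v,0)\,dv .
\]
The map $v_i\mapsto P_i$ is an increasing bijection from $(0,\vm)$ to $\R$. The numerator of $q(v,0)$ equals $v(\vm-v^*)+v^*(\vm-v)\ge\vm\min\{v^*,\vm-v^*\}$. It exceeds the numerator of $q(v,\theta)$ by $\vm v(1-\cos\theta)$. Hence \eqref{prcc} and \eqref{ex2} give
\begin{equation}\label{mom}
\dot P_i=\rho_i(X_i-\mu\xi_i),\qquad \rho_i=\frac{q(v_i,0)}{q(v_i,\theta_i)}\in\Big[1,\frac43\Big].
\end{equation}

All configurations below are symmetric under $(y,\theta)\mapsto(-y,-\theta)$. The closed loop preserves this symmetry, by uniqueness. A \emph{gate} is a pair of vehicles with states $(z,\pm y,\pm\theta,v)$, $y>0$; variables without a subscript refer to its upper member. A \emph{runner} of direction $\sigma\in\{+1,-1\}$ is a vehicle with $y=\theta=0$; its variables carry the subscript $\sigma$. For a runner, $\rho_\sigma=1$ and $dK_\sigma/dP_\sigma=\xi_\sigma$.

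Let $\bar U=U(\bar y)$. The set $\mathcal K=\{(v,\theta):K\le\bar U\}$ is a compact subset of $(0,\vm)\times(-\varphi,\varphi)$. Choose $\delta_0>0$ with $2\delta_0\le v\cos\theta\le\vm-2\delta_0$ on $\mathcal K$. Then there is $\bar P>0$ such that
\begin{equation}\label{fast}
\sigma P_\sigma\ge\bar P\quad\Longrightarrow\quad\sigma\xi_\sigma\ge\delta_0\ \text{ and }\ \sigma(\xi_\sigma-\xi)\ge\delta_0\ \text{ for all }(v,\theta)\in\mathcal K .
\end{equation}
Put $\Delta=\lambda/\delta_0$ and $\hat P=\bar P+\vm\Delta$. All constants in Steps 1--3 are independent of $\mu\in(0,1]$.

\emph{Step 1: timing a gate.} Let $y_1=(\lambda+\bar y)/2$. Start an isolated gate at time $0$ with $v=v^*$, $\theta=0$ and $y=y_0\in[y_1,\bar y)$. We claim that there are $T_0,\eta_0>0$ such that, for every $T\ge T_0$, some choice of $y_0$ gives
\begin{equation}\label{timing}
y>\lambda\ \text{ on }[0,T),\qquad y(T)=\lambda,\qquad \eta(T)\le-\eta_0 .
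\end{equation}

While $y\ge\lambda$, the two members do not interact, and $(v,\theta)\in\mathcal K$ by Lemma 2. On $\mathcal K$, the acceleration $F=-\mu\xi/q$ is bounded, and $|\eta|+|\alpha|\le\mathrm{const}\,|\theta|$. Thus \eqref{prcc} gives constants $c_1,c_2>0$ with
\[
\dot\theta\le-c_1U'(y)+c_2|\theta|\qquad\text{while }y\in[\lambda,\bar y).
\]
In particular, $\theta$ becomes negative at once and cannot return to zero before $y$ reaches $\lambda$. If $y$ has been in $[\lambda,y']$ for a time $t$, where $y'<\bar y$, then
\[
|\theta|\ge\frac{c_1}{c_2}\big(1-e^{-c_2t}\big)\min_{[\lambda,y']}U' .
\]
With $y'=y_0$, this shows that $y$ reaches $\lambda$ in finite time, and that for $y_0=y_1$ this time is at most a constant $T_0$. With $y'=y_1$, it gives $\eta\le-\eta_0$ on arrival, because crossing $[\lambda,y_1]$ takes at least $(y_1-\lambda)/\vm$. The arrival is transversal, so the arrival time is continuous in $y_0$. It tends to $+\infty$ as $y_0\to\bar y$, since $(y,\theta,v)=(\bar y,0,v^*)$ is an equilibrium. The intermediate value theorem gives \eqref{timing}.

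\emph{Step 2: one push.} Take a gate satisfying \eqref{timing}. It cannot interact with a runner before time $T$. Suppose that at time $T$ a runner has $\sigma P_\sigma\ge\hat P$ and that its lead $o=\sigma(z_\sigma-z)$ equals $o_0\in[0,\lambda]$. Its distance from each member is $d=\sqrt{o^2+y^2}$, and
\[
\sigma X_\sigma=2|V'(d)|\,o/d,\qquad X=-X_\sigma/2 .
\]
Let $G=K+U(y)+V(d)+V(2y)/2$. The energy of the three vehicles is $K_\sigma+2G$, so the equality cases of \eqref{balance} and \eqref{one} give
\begin{equation}\label{G}
\dot G=-\mu\xi^2-\eta^2-\tfrac12\xi_\sigma X_\sigma,\qquad G(T)\le G(0)\le\bar U .
\end{equation}

By \eqref{fast}, $\dot o$ and $\sigma\xi_\sigma$ are positive at time $T$. For as long as they remain positive within $[T,T+\Delta]$, we have $o\ge0$ and $\sigma X_\sigma\ge0$. Hence $G\le\bar U$ by \eqref{G}, and $\sigma P_\sigma\ge\hat P-\mu\vm\Delta\ge\bar P$ by \eqref{mom}. Then \eqref{fast} shows that $\dot o$ and $\sigma\xi_\sigma$ are at least $\delta_0$. All these inequalities therefore hold on the whole of $[T,T+\Delta]$. In particular, $o(T+\Delta)\ge\lambda$, and the interaction does not resume while $\sigma P_\sigma\ge\bar P$.

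The impulse $\int_T^{T+\Delta}\sigma X_\sigma\,dt$ is continuous in $o_0$ and vanishes for $o_0=\lambda$. For $o_0=0$ we have $d(T)=\lambda$ and $\dot d(T)\le-\eta_0$. The accelerations of the three vehicles are uniformly bounded, since $G\le\bar U$ and $1/q(\cdot,0)$ is bounded. Thus $\ddot d$ is uniformly bounded, and there is a constant $\tau_1\in(0,\Delta]$ with $d(T+t)\le\lambda-\eta_0t/2$ for $t\in[0,\tau_1]$. Since $o(T+t)\ge\delta_0t$ and $|V'|$ is non-increasing, the impulse for $o_0=0$ is at least
\[
I:=\frac{2\delta_0}{\lambda}\int_0^{\tau_1}t\,|V'(\lambda-\eta_0t/2)|\,dt>0 .
\]
The constant $I$ does not depend on $\mu$, $T$, $\sigma$ or $P_\sigma(T)$. Translating the gate along the road, we can choose $o_0$ so that the impulse is exactly $I$.

\emph{Step 3: the recoil.} Consider this gate for all $t\ge0$, and let it be isolated after $T+\Delta$. Write $\xi=(v-v^*)-\chi$, where
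\[
0\le\chi=v(1-\cos\theta)\le\frac{\eta^2}{2\delta_0}.
\]
By \eqref{G}, $\int_0^\infty\chi\le\bar U/(2\delta_0)$. Since $P$ has the sign of $v-v^*$, equation \eqref{mom} gives, for $\varsigma=\pm1$ and almost all $t$,
\[
\frac{d}{dt}(\varsigma P)^+\le-\mu\big(\varsigma(v-v^*)\big)^++\frac43\big(\mu\chi+(\varsigma X)^+\big).
\]
As $P(0)=0$, integration yields
\[
\int_0^t(\varsigma\xi)^+\le\frac{7\bar U}{6\delta_0}+\frac4{3\mu}\int_0^t(\varsigma X)^+ .
\]
The last integral vanishes if $t\le T$ or $\varsigma=\sigma$. Otherwise it is at most $I/2$, because the two members share the recoil. With $C_1=\lambda+7\bar U/(6\delta_0)$, we conclude that
\begin{equation}\label{zone}
-\frac{2I}{3\mu}-C_1\le\sigma\big(z(t)-z_\sigma(T)\big)\le C_1\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 4: a chain of gates.} Put $\ell=5I/(6\mu)$, and fix $\mu\in(0,1]$ so small that
\[
\frac{I}{6\mu}\ge2C_1+2\lambda,\qquad \ell\ge\vm(T_0+\Delta).
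\]
Start a runner at $z_\sigma=0$ with $\sigma P_\sigma=\hat P+2I$. Let $t_k$ be the time at which $\sigma z_\sigma=k\ell$. For $k=1,2,\dots$ in turn, choose the initial state of gate $k$ by Steps 1 and 2 with $T=t_k$.

We check that this induction is consistent. Gate $k$ does not affect the runner before $t_k$, and $t_k-t_{k-1}\ge T_0+\Delta$. By \eqref{zone}, gate $k$ remains in
\[
Z_k=\Big\{z:\ k\ell-\frac{2I}{3\mu}-C_1\le\sigma z\le k\ell+C_1\Big\}.
\]
These intervals are at least $2\lambda$ apart, so different gates never interact. By \eqref{mom}, $\sigma P_\sigma$ gains $I$ from each gate and loses $\mu\ell=5I/6$ over each distance $\ell$. Therefore $\sigma P_\sigma(t_k)=\hat P+I+kI/6$ for $k\ge1$, and
\begin{equation}\label{gain}
\sigma P_\sigma\ge\hat P+(k+1)I/6\qquad\text{on }[t_k,t_{k+1}],\quad k\ge0 .
\end{equation}
So Step 2 applies at every stage. By \eqref{fast}, the runner keeps moving away from the earlier gates, and
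\begin{equation}\label{times}
\ell/\vm\le t_{k+1}-t_k\le\ell/\delta_0 .
\end{equation}

Initially no two vehicles interact. Hence \eqref{data} holds, with $E$ the maximum of $\bar U$ and the initial kinetic energies of the runners of the two directions. Since $K_\sigma\ge\delta_0(\sigma P_\sigma-\bar P)$, part (b) follows from \eqref{gain} and \eqref{times} with $\sigma=+1$.

\emph{Step 5: two runners meet.} Let $T_1$ be large. For each $\sigma$, choose $k$ with $t_k\le T_1<t_{k+1}$ and keep only the gates $1,\dots,k-1$. The motion of the runner is unchanged up to $t_k$. By \eqref{times}, it loses only a bounded amount of momentum on $[t_k,T_1]$. Thus $\sigma P_\sigma\ge\hat P$ on $[0,T_1]$, and
\[
\sigma P_\sigma(T_1)\ge\bar P+c_3T_1
\]
for a constant $c_3>0$. At time $T_1$ the runner is more than $\lambda$ beyond $Z_1,\dots,Z_{k-1}$.

Translate the two groups so that $z_-(T_1)-z_+(T_1)=\lambda$. They do not interact on $[0,T_1]$, so their union is a solution on that interval. It has at most $2+4\vm T_1/\ell$ vehicles. Let $T_3\le+\infty$ be the first time after $T_1$ at which $\xi_+$ or $\xi_-$ vanishes. On $[T_1,T_3)$, both runners stay in $[z_+(T_1),z_-(T_1)]$ and interact only with each other. With $d=z_--z_+$,
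\[
\frac{d}{dt}V(d)=|V'(d)|\big(|\xi_+|+|\xi_-|\big),\qquad \dot K_\sigma=-\mu\xi_\sigma^2-|V'(d)|\,|\xi_\sigma| .
\]
Hence $V(d)$ is non-decreasing, and for each $\sigma$
\[
V(d(t))\ge K_\sigma(T_1)-K_\sigma(t)-\mu\vm\lambda .
\]
While both runners have $\sigma P_\sigma\ge\bar P$, we have $\dot d\le-2\delta_0$. So one of them reaches $\sigma P_\sigma=\bar P$ at a first time $T_2\le T_1+\Delta$, and $T_2<T_3$. By then it has lost kinetic energy at least $\delta_0c_3T_1$. For large $T_1$, it follows that $V(d)\ge c_4T_1$ on $[T_2,T_3)$, with $c_4=\delta_0c_3/2$. By \eqref{ex1}, on this interval
\[
d-L\le\frac{q_1(\lambda-L)^3}{c_4T_1},\qquad |V'(d)|\ge\frac{V(d)^2}{q_1(\lambda-L)^3}\ge c_5T_1^2
\]
for a constant $c_5>0$. Since $\sigma\dot P_\sigma\le-|V'(d)|$, we get $T_3\le T_2+1$ for large $T_1$. At time $T_3$ one runner has speed $v^*$. Its acceleration has modulus $|V'(d)|/q(v^*,0)\ge c_5T_1^2/q(v^*,0)$, and its energy is at least $V(d)\ge c_4T_1$.

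Finally, take $T_1=c_6\Theta$, with $c_6>0$ so small and $\Theta_0$ so large that the construction applies, uses at most $n$ vehicles and has $T_3\le T$. Give any remaining vehicles $v=v^*$ and $y=\theta=0$, and place them $2\lambda$ apart, far from the region visited up to time $T_3$. This proves (a). $\triangleleft$

\section{Conclusions}

The guarantees of the cruise controllers of \cite{KTP} can be localized. For vehicle data from a finite list and bounded initial energy per vehicle, both closed loops are well-posed for any number of vehicles, including infinitely many. The energy of each vehicle, which controls its safety margin and its inputs, is at most of order $\min\{n,1+t\}$, and the errors converge in density uniformly in $n$.

For the PRCCs of Section 4 this order is exact, so a bound that is uniform in both $n$ and $t$ requires further design conditions. Our example uses a small gain, carefully timed initial states and a stationary point of the boundary potential. We have not determined whether linear growth can occur for the NCC, for viscous controllers, or when all potentials are convex.

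\end{document}
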